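# Causal Identifiability of a Mixture of Additive Noise Models with Supersmooth Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations pooled from several sources are often described by a mixture of additive noise models (ANM-MM). Its causal direction is identifiable when no such mixture exists in the opposite direction, and earlier work addresses this through necessary differential equations. We give a necessary and sufficient condition for every noise whose characteristic function decays at least as fast as $\exp(-|s|^\kappa)$ for some $\kappa>1$. This includes any noise with an independent Gaussian summand. For dependent variables, a backward mixture exists exactly when cause and noise are Gaussian and the mechanisms lie on two lines of opposite slopes that meet above the mean of the cause. The distribution of the cause, the backward noise and the numbers of components are unrestricted, and the mechanisms need only be measurable. For $\kappa=1$ we give a sufficient condition for identifiability. We also construct a reversible nonlinear mixture that violates the differential equations previously stated to be necessary.

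## 1 Introduction

Cause and effect can be told apart from passive observations only if the data-generating mechanism is restricted. The additive noise model (ANM) imposes $Y=f(X)+\epsilon$ with $\epsilon$ independent of $X$. Linear ANMs are identifiable outside the Gaussian case [13]. Hoyer et al. [5] showed that a smooth ANM can be reversed only if a differential equation holds, and Zhang and Hyvärinen [15] sorted the exceptional models into five classes.

These results concern one mechanism in each direction. Hu et al. [6] introduced the ANM Mixture Model (ANM-MM), in which a hidden label selects one of finitely many mechanisms. Their main theorem states that a backward mixture with $\tilde C$ components forces $\tilde C$ equations of the type found in [5]. Liu et al. [11] state a similar condition for component-dependent noise. Neither work determines which mixtures are reversible, even for Gaussian noise. Moreover, the proof in [6] splits the data by the backward label and treats each part as a forward ANM-MM. Conditioning on that label need not preserve the forward model.

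We address two questions: 1) *classification:* which mixtures admit a backward mixture? 2) *reduction:* must a reversible mixture split into parts that have a single backward ANM? Our main result, Theorem 1, answers the first question completely for a dense class of noise densities. The only dependent exceptions are mixtures of at most two bivariate Gaussians with equal marginals and opposite correlations. Theorem 2 gives explicit sufficient conditions for identifiability in a larger class, which includes logistic and Student noise. Theorem 3 answers the second question negatively, so the condition of [6] is not necessary in general.

Section 2 defines the model and presents the results, and Section 3 concludes. The longer proofs are given in the supplementary.

## 2 ANM Mixture Model

### 2.1 Model definition

We write $\hat\mu(t)=\int e^{itz}\mu(dz)$, and use the same symbol for a law and its density.

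**Definition 1 (ANM-MM, after [6]).** Real random variables $X,Y$ follow an ANM-MM from $X$ to $Y$ if
$$Y=f_\theta(X)+\epsilon,$$
where $X,\theta,\epsilon$ are independent, $P(\theta=c)=a_c>0$ for $c=1,\dots,C$, and the $f_c$ are Borel functions. The model is *reversible* if the same joint law also has a backward ANM-MM $X=g_\omega(Y)+\tilde\epsilon$, with weights $b_1,\dots,b_{\tilde C}$ for some finite $\tilde C$.

Linear and constant mechanisms are allowed. Let $r$ and $q$ be the laws of $\epsilon$ and $\tilde\epsilon$, and put
$$\mu_x=\sum_c a_c\delta_{f_c(x)},\qquad \nu_y=\sum_d b_d\delta_{g_d(y)}.$$
The two conditional laws are $r*\mu_x$ and $q*\nu_y$. We identify lists of mechanisms that give the same $\mu_x$, or the same $\nu_y$, almost surely.

**Definition 2 (Supersmooth noise).** A law $r$ is *supersmooth of order $\kappa$* if $\int|\hat r(s)|\,e^{\delta|s|^\kappa}ds<\infty$ for some $\delta>0$.

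The term comes from deconvolution [3], but we require no lower bound on $|\hat r|$. Finite Gaussian mixtures and stable laws of index above one have order greater than one. So does $\epsilon_0+\sigma Z$, where $\epsilon_0$ is arbitrary, $\sigma>0$, and $Z$ is an independent standard Gaussian. Such laws are therefore $L^1$-dense among all densities. The logistic, Gumbel, Cauchy and Student laws have order one.

### 2.2 Causal inference: identifiability of ANM-MM

We first derive two lemmas that restrict the mechanisms of a reversible model, and then deduce the classification. Both lemmas assume that the model is reversible, that $X$ and $Y$ are dependent, and that $r$ is supersmooth of order greater than one.

**Lemma 1.** *The law $q$ is supersmooth of order greater than one. In both directions, the mechanisms can be chosen to be algebraic functions that are real-analytic on $\mathbb R$ and have bounded derivatives.*

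*Sketch of proof.* We continue $\nu_y$ to complex $y$. An atom far from the real axis makes $\hat\nu_y$ exponentially large. Comparison with the forward model shows that the moments of $\nu_y$ are polynomials in $y$ and that $\hat q$ decays quickly. The full proof is in Supplementary C.

**Lemma 2.** *There are $\alpha,\beta>0$ such that the forward mechanisms can be chosen affine with slopes in $\{\pm\alpha\}$, and the backward mechanisms affine with slopes in $\{\pm\beta\}$. Moreover, $p_X=e^A$ and $p_Y=e^B$ for real polynomials $A,B$.*

*Sketch of proof.* We tilt the squared joint characteristic function $|\phi(t,s)|^2$ by $e^{2vs}$. The backward model forces $|t|$ to concentrate for suitable large $v$. The forward model spreads $|t/s|$ over all values of the $|f_c'|$. These facts are compatible only if there is one such value. The full proof is in Supplementary D.

**Theorem 1.** *Let $X,Y$ follow an ANM-MM whose noise is supersmooth of order greater than one. A backward ANM-MM exists if and only if one of the following holds.*

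*(i) $X$ and $Y$ are independent.*

*(ii) $X$ and $\epsilon$ are nondegenerate Gaussians, and for some $\alpha>0$, $a\in[0,1]$ and $y_0\in\mathbb R$,*
$$\mu_x=a\,\delta_{y_0+\alpha(x-EX)}+(1-a)\,\delta_{y_0-\alpha(x-EX)}\quad\text{for almost every }x.$$

*Proof.* In case (i), take $g=0$ and $\tilde\epsilon=X$. In case (ii), $(X,Y)$ is Gaussian given the sign of the slope, and the sign is independent of $Y$. Given the sign, $X=EX\pm\beta(Y-EY)+\tilde\epsilon$, with the same $\beta$ and the same Gaussian noise law for both signs. This is a backward ANM-MM.

Conversely, suppose that the model is reversible and $X,Y$ are dependent. Use Lemma 2, and let $\mu_\pm$ be the weighted measures of the intercepts belonging to the slopes $\pm\alpha$. Write $a_\pm$ for their masses and $r_\pm=r*\mu_\pm$, and define $q_\pm$ likewise. With
$$k_\pm(x,y)=e^{A(x)-B(y)}r_\pm(y\mp\alpha x),$$
equality of the two joint densities reads
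$$k_++k_-=q_+(x-\beta y)+q_-(x+\beta y).\tag{1}$$

The polynomials $A,B$ have positive even degree and negative leading coefficient. Thus $X$, $Y$ and the independent summand $\epsilon$ of $Y$ have all exponential moments. All derivatives of $r$ are bounded, so interpolation shows that $r$ is a Schwartz function.

The operator $\square=\partial_y^2-\beta^2\partial_x^2$ annihilates the right side of (1). Each $e^{B-A}\square k_\pm$ is a combination of $r_\pm^{(i)}(y\mp\alpha x)$, $i\le2$, with polynomial coefficients. On a line $y-\alpha x=\text{const}$, the expression with the plus sign is a polynomial in $x$, while the other tends to zero as $x\to\infty$. Their sum vanishes, so both vanish. Hence $\square k_+=\square k_-=0$.

Suppose $a_+>0$, and set $m_j(y)=\int x^jk_+(x,y)\,dx$. Integration by parts gives
$$m_0''=m_1''=0,\qquad m_2''=2\beta^2m_0.$$
Since $0\le m_0\le1$ and $\int m_0p_Y=a_+$, we have $m_0\equiv a_+$.

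Let $Y_+=\alpha X+\Gamma+\epsilon$, where $\Gamma\sim\mu_+/a_+$ is independent of $(X,\epsilon)$. The density of $(X,Y_+)$ is $p_Yk_+/a_+$. Therefore $Y_+$ has the law of $Y$, and
$$E[X\mid Y_+=y]=c_0+c_1y,\qquad \operatorname{Var}(X\mid Y_+=y)=V(y),$$
where $V$ is an everywhere positive polynomial of degree at most two. Let $V_2$ be its coefficient of $y^2$.

We finish with the quadratic regression argument of Laha and Lukacs [8]. Put $L(s)=\log Ee^{sY}$, and tilt the law by $e^{sY_+}$. This preserves both the independence of the summands and the conditional law of $X$ given $Y_+$. Hence
$$\alpha\operatorname{Var}_sX=\operatorname{Cov}_s(X,Y_+)=c_1L'',\qquad \operatorname{Var}_sX=V(L')+(V_2+c_1^2)L''.$$
It follows that $\rho L''=V(L')$ on $\mathbb R$ for a constant $\rho>0$. If $V$ had degree two, then $s/\rho=\int_{L'(0)}^{L'(s)}dy/V(y)$ would be bounded in $s$. Degree one is excluded by positivity. So $L''$ is constant and $Y_+$ is Gaussian.

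By Cramér's theorem, independent summands of a Gaussian variable are Gaussian or constant. Thus $X$ and $\epsilon$ are Gaussian, and the finitely supported variable $\Gamma$ equals $EY-E\epsilon-\alpha EX$. If $a_->0$, the same argument applies with $-\alpha$. This gives (ii) with $y_0=EY-E\epsilon$. ∎

For dependent variables, any one of three properties therefore identifies the direction: a non-Gaussian cause, a non-Gaussian noise in this class, or mechanisms that leave the pair of lines in (ii). In particular, the theorem covers the Gaussian noise assumed by the estimation method of [6].

### 2.3 Noise of order one

At order one, reversibility still forces regularity that was not assumed.

**Theorem 2.** *Let dependent variables $X,Y$ follow a reversible ANM-MM whose noise is supersmooth of order one. Then $X$ has a density that extends holomorphically to a strip around $\mathbb R$. Each function $\sum_ca_cf_c(x)^k$, $k\ge1$, agrees almost everywhere with a function holomorphic in that strip.*

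The proof is in Supplementary B. For example, under logistic or Student noise the direction is identifiable for every dependent pair whose cause does not have full support.

The classification of Theorem 1 does not extend to order one. Nonlinear exceptions are already known for single ANMs [15], and mixtures have exceptions of a further kind. The equations in [6, Theorem 1] are obtained by expanding $\partial_x(\ell_{xy}/\ell_{xx})=0$, where $\ell$ is the log-density of a reweighted mixture of the forward components. The printed expansion contains misprints, so we use this underlying equation with its denominator cleared:
$$\ell_{xy}\ell_{xxx}=\ell_{xx}\ell_{xxy}.\tag{2}$$

**Theorem 3.** *The density*
$$p(x,y)\propto\frac{\cosh x\cosh y}{1+\cosh^2x\cosh^2y}$$
*follows an ANM-MM in both directions, with noise $r(u)=\pi^{-1}\operatorname{sech}u$ and equally weighted mechanisms $\pm f$, where $f(x)=\operatorname{arsinh}(\operatorname{sech}x)$. This noise is supersmooth of order one. For every $a\in[0,1]$ and every $\xi\in C^3$, equation (2) fails for*
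$$\ell(x,y)=\xi(x)+\log\big[a\,r(y-f(x))+(1-a)\,r(y+f(x))\big].$$

*Proof.* We have $\hat r(s)=\operatorname{sech}(\pi s/2)$ and
$$\operatorname{sech}(y-z)+\operatorname{sech}(y+z)=\frac{2\cosh y\cosh z}{\cosh^2y+\sinh^2z}.$$
Taking $z=f(x)$ gives the forward model, with $p_X(x)\propto(1+\cosh^2x)^{-1/2}$. The symmetry of $p$ gives the backward model.

Let $k(y,z)=a\,r(y-z)+(1-a)\,r(y+z)$ and $z_0=f(0)>0$. Since $f'(0)=0$,
$$\ell_{xy}(0,y)=0,\qquad \ell_{xx}(0,y)=\xi''(0)+f''(0)\,\partial_z\log k(y,z_0),$$
and $f''(0)\neq0$. Equation (2) would make $\ell_{xx}(0,y)^2$ constant in $y$. Then $\partial_zk(y,z_0)=\rho\,k(y,z_0)$ for a constant $\rho$. Integrating in $y$ gives $\rho=0$. Integrating against $y^2$ then gives $2z_0=0$, a contradiction. ∎

In the coordinates $(\sinh x,\sinh y)$, this density belongs to the known family with Cauchy conditionals [1]. What we add is its representation as an ANM-MM in both directions.

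## 3 Conclusion

We determined all reversible ANM-MMs with supersmooth noise of order greater than one, without regularity assumptions on the cause, the mechanisms or the backward noise. At order one, reversibility forces analyticity, but it does not reduce to the equations for a single backward ANM. We have not classified the exceptions at order one. Rougher noise, such as Laplace noise, and component-dependent noise are also outside these results.

# Supplementary

Constants implied by $\lesssim$ depend only on the two models, and $|S|$ denotes the Lebesgue measure of a set $S$. We use three classical results.

- **Turán–Nazarov inequality [12].** Let $h(t)=\sum_{j=1}^nc_je^{\lambda_jt}$ with $c_j,\lambda_j\in\mathbb C$, and let $S$ be a subset of positive measure of an interval $I$. For an absolute constant $K_0\ge1$,
$$\sup_I|h|\le e^{|I|\max_j|\operatorname{Re}\lambda_j|}\,(K_0|I|/|S|)^{n-1}\sup_S|h|.$$
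- **Remmert's theorem [2].** The image of an analytic set under a proper holomorphic map is analytic. We also use that the common zero set of any family of holomorphic functions is analytic.
- **Hadamard's theorems [14].** Let $h\not\equiv0$ be entire of order at most $\lambda$. Then $\min_{|y|=R}|h(y)|\ge e^{-R^{\lambda+1}}$ for all $R$ outside a set of finite measure. If $h$ has no zeros, it is the exponential of a polynomial.

## A Auxiliary lemmas

For a function $E$ on $\mathbb R$, write $E^*(t)=(|E(t)|^2+|E(-t)|^2)^{1/2}$.

**Lemma 3.** *Let $E(t)=\sum_{j=1}^nw_je^{itz_j}$, where $z_j\in\mathbb C$, $w_j\ge w>0$ and $\sum_jw_j\le1$. Put $m=\max_j|\operatorname{Im}z_j|$. There are $\gamma\in(0,1)$ and $K$, depending only on $w$, such that*
$$\int_0^T\big(e^{-mt}E^*(t)\big)^{-\gamma}dt\le KT\qquad\text{for all }T>0.$$

*Proof.* For one choice of sign, $h(t)=e^{-mt}E(\pm t)=\sum_jw_je^{\lambda_jt}$ has $\max_j\operatorname{Re}\lambda_j=0$. Fix $\delta\in(0,1)$, and put
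$$S=\{t\in[T/2,T]:|h(t)|\le\delta\},\qquad L_k=4^{k-n}\log(1/\delta).$$
At most $n-1$ of the numbers $T|\operatorname{Re}\lambda_j|$ are nonzero. So some interval $(L_k,4L_k]$ with $0\le k<n$ contains none of them.

Let $h_0$ consist of the terms with $T|\operatorname{Re}\lambda_j|\le L_k$. Then $h_0(0)\ge w$, and $|h_0|\le\delta+e^{-2L_k}\le2e^{-2L_k}$ on $S$. If $|S|>0$, the Turán–Nazarov inequality on $[0,T]$ gives $w\le2e^{-L_k}(K_0T/|S|)^n$. Hence
$$|S|\le K_0(2/w)^{1/n}\,T\,\delta^{4^{-n}/n}.$$
Since $n\le1/w$, we can choose $\gamma<4^{-n}/n$ uniformly in $n$. Integrating the distribution function bounds $\int_{T/2}^T|h|^{-\gamma}$ by a constant times $T$. Summing over dyadic subintervals of $(0,T]$ proves the claim. ∎

From now on, $w$ is the smallest weight in the two models, and $\gamma$ is the corresponding exponent.

Consider a reversible model with $r$ supersmooth of order at least one. By Fourier inversion, $r$ is holomorphic in a horizontal strip $\Sigma$ around $\mathbb R$, where
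$$|r(y)|\le N(y):=\frac1{2\pi}\int|\hat r(s)|\,e^{|s\operatorname{Im}y|}ds<\infty.$$
If the order exceeds one, we take $\Sigma=\mathbb C$. For real $t$, the function
$$F(t,y)=E\big[e^{itX}r(y-f_\theta(X))\big]$$
is holomorphic in $y\in\Sigma$. It is jointly continuous and bounded by $N(y)$, and $F(0,\cdot)=p_Y$. Computing $E[e^{itX}\mid Y]$ in both models gives
$$F(t,y)=p_Y(y)\,\hat q(t)\,\hat\nu_y(t)\tag{3}$$
for almost every real $y$. By continuity in $t$, the null set can be chosen independently of $t$. Let $\Omega=\{y\in\Sigma:p_Y(y)\ne0\}$, a connected open set.

**Lemma 4.** *After a change on a null set, $\nu_y$ extends to a family of measures $\sum_db_d\delta_{z_d}$ on $\mathbb C$, indexed by $y\in\Omega$, with the following properties.*

*(a) Equation (3) holds on $\mathbb R\times\Omega$.*

*(b) If $m(y)=\max_d|\operatorname{Im}z_d|$, then for $T>0$,*
$$\int_T^{2T}|\hat q(t)|\,dt\lesssim T\left(\frac{N(y)}{|p_Y(y)|}\right)^{\gamma}e^{-\gamma m(y)T}.\tag{4}$$

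*(c) The moments $M_k(y)=\int z^k\nu_y(dz)$ extend holomorphically to $\Sigma$. At every zero $\zeta$ of $p_Y$ we have $F(\cdot,\zeta)=0$.*

*Proof.* (a) Choose $t_0>0$ with $|\hat q|\ge1/2$ on $[-t_0,t_0]$, and put $G=F/(p_Y\hat q)$ there. Consider the analytic set
$$\mathcal V=\Big\{(y,z)\in\Omega\times\mathbb C^{\tilde C}:\ \sum_db_de^{itz_d}=G(t,y)\text{ for all }|t|\le t_0\Big\}.$$
Its projection to $\Omega$ is proper. Otherwise there would be $(y_n,z^{(n)})\in\mathcal V$ with $y_n\to y\in\Omega$, $R_n=\|z^{(n)}\|\to\infty$ and $z^{(n)}/R_n\to z\ne0$. For every real $t$ we would get
$$\sum_db_de^{itz_d}=\lim_nG(t/R_n,y_n)=1.$$
This is impossible, because the $b_d$ are positive and distinct exponentials are linearly independent.

The image of $\mathcal V$ contains almost every real point, so by Remmert's theorem it is $\Omega$. Linear independence shows that all points over $y$ define the same measure $\nu_y$. Properness shows that its atoms are locally bounded on $\Omega$.

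For small real $h\neq0$, the integral $\int((e^{ihz}-1)/ih)^k\nu_y(dz)$ is a linear combination of the holomorphic functions $G(jh,y)$, $0\le j\le k$. It converges locally uniformly to $M_k(y)$ as $h\to0$. Thus $M_k$ and $\hat\nu_y(t)=\sum_k(it)^kM_k(y)/k!$ are holomorphic on $\Omega$. The identity theorem gives (a).

(b) By (3), $|\hat q(t)|\,\hat\nu_y^*(t)\le\sqrt2\,N(y)/|p_Y(y)|$. Now use $|\hat q|\le|\hat q|^\gamma$ and Lemma 3.

(c) Taking $T=t_0/2$ in (4) gives the first of the bounds
$$m(y)\lesssim1+\log\frac{N(y)}{|p_Y(y)|},\qquad 0\le\sum_db_d|z_d|^2\le\operatorname{Re}M_2(y)+2m(y)^2.\tag{5}$$
The second follows from $|z|^2=\operatorname{Re}z^2+2(\operatorname{Im}z)^2$.

If a Laurent series $h=\sum_kc_k(y-\zeta)^k$ satisfies $\operatorname{Re}h\le H$ on $|y-\zeta|=\rho$, the Fourier coefficients of the nonnegative function $H-\operatorname{Re}h$ give
$$|c_k\rho^k+\bar c_{-k}\rho^{-k}|\le2(H-\operatorname{Re}c_0),\qquad k\ge1.\tag{6}$$
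Near a zero $\zeta$ of $p_Y$, (5) allows $h=-M_2$ and $H=O(\log^2\rho)$. Letting $\rho\to0$ shows that the singularity of $M_2$ is removable. By (5), the atoms are then $O(|\log\rho|)$, so every $M_k$ has a removable singularity.

By the Vandermonde determinant, the sums $\sum_db_dz_d^k$, $1\le k\le\tilde C$, vanish simultaneously only at $z=0$. Homogeneity therefore gives
$$\max_d|z_d|\lesssim\max_{1\le k\le\tilde C}|M_k|^{1/k}.$$
So the atoms remain bounded near $\zeta$, and (3) gives $F(\cdot,\zeta)=0$. ∎

## B Proof of Theorem 2

If every $M_k$ were constant, $\nu_y$ would be constant and $X,Y$ independent. So some $M_k$ takes a nonreal value at a point $y\in\Omega$, and there $m(y)>0$. By (4), $q$ is supersmooth of order one.

Since $|Ee^{itX}|\le|\hat q(t)|$, the cause has a density holomorphic in a strip. Lemma 4(c), with the two directions exchanged, gives the assertion on the moments of $\mu_x$. ∎

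## C Proof of Lemma 1

After decreasing $\kappa>1$, we may assume $\int|\hat r(s)|e^{|s|^\kappa}ds<\infty$. Put $\lambda=\kappa/(\kappa-1)$. Young's inequality gives $N(y)\lesssim e^{|\operatorname{Im}y|^\lambda}$. Call $R$ *good* if $|p_Y|\ge e^{-R^{\lambda+1}}$ on $|y|=R$. By Hadamard's theorem, all radii outside a set of finite measure are good.

**Step 1: the moments are polynomials.** On large good circles, (5) gives $m\lesssim R^{\lambda+1}$. By (6), $M_2$ is a polynomial of degree at most $2\lambda+2$. By (5) again, the atoms are $O(R^{\lambda+1})$ on these circles. Cauchy's estimates show that every $M_k$ is a polynomial.

**Step 2: the mechanisms are algebraic.** We recover atoms from moments in the classical way (see [9]). Let $n$ be the largest number of distinct atoms of $\nu_y$, and let $\Delta=\det(M_{i+j})_{0\le i,j<n}$. When there are $n$ atoms $z_j$ with weights $w_j$, we have $\Delta=\prod_jw_j\prod_{i<j}(z_i-z_j)^2$. Otherwise $\Delta=0$. Hence $\Delta$ is a nonzero polynomial.

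Where $\Delta\ne0$, the atoms are the simple roots of the unique monic polynomial $Q_y$ of degree $n$ with $\int z^iQ_y(z)\,\nu_y(dz)=0$ for $0\le i<n$. Its coefficients are rational in $y$, so the atoms are branches of algebraic functions. Their weights are continuous and take finitely many values, so they are constant under continuation.

All branches are locally bounded, and all are real on the real axis. We apply Rellich's argument [7]. At a real point $y_0$, continue a Puiseux expansion $\sum_kc_k(y-y_0)^{k/e}$ through a half-turn. It is real on both sides of $y_0$, so both $c_k$ and $c_ke^{i\pi k/e}$ are real. Thus only integer exponents occur, and the branches continue analytically along $\mathbb R$.

The same argument at infinity gives
$$\nu_y=\sum_jw_j\delta_{G_j(y)}\qquad\text{for large }|y|,$$
where each $G_j$ is a Laurent series with real coefficients and finitely many positive powers. At least one $G_j$ has a pole at infinity. Otherwise all $M_k$ would be bounded, hence constant, and $X,Y$ would be independent.

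**Step 3: the backward noise is supersmooth.** Because of this pole, every large circle $|y|=R$ contains a point with $m(y)\gtrsim R$. For large $T$, choose a good $R$ within distance one of $T^{1/(\lambda+1)}$. At such a point $\log(N/|p_Y|)\lesssim T$, so (4) yields
$$\int_T^{2T}|\hat q|\le\exp\big(-\delta T^{1+1/(\lambda+1)}\big)$$
for a fixed $\delta>0$. Hence $q$ is supersmooth of order greater than one. The hypotheses are now symmetric, and Steps 1 and 2 also apply to $\mu_x$.

**Step 4: the growth is at most linear.** Suppose that $G_1$ has a pole of order at least two. Fix $M$ with $P(|\epsilon|\le M)\ge1/2$ and $P(|\tilde\epsilon|\le M)\ge1/2$. For large $R$, consider the event
$$\mathcal A=\{|Y|>R,\ |X-G_1(Y)|\le M\}.$$
The backward model gives $P(\mathcal A)\gtrsim P(|Y|>R)$.

On $\mathcal A$ we have $|X|\ge\delta R^2$ for a fixed $\delta>0$. Each section of $\mathcal A$ at fixed $X$ has length $O(1/R)$, since $|G_1'|\gtrsim R$ on both half-lines. The conditional density of $Y$ is at most $\sup_{\mathbb R}r$, so
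$$P(\mathcal A)\lesssim R^{-1}P(|X|\ge\delta R^2).$$
Some forward branch has a pole at infinity, so the forward model gives $P(|X|\ge\delta R^2)\lesssim P(|Y|>R)$.

Together these imply $P(|Y|>R)\lesssim R^{-1}P(|Y|>R)$ for all large $R$. This is impossible, because the analytic density $p_Y$ has unbounded support. All backward branches thus grow at most linearly, and their Laurent expansions show that their derivatives are bounded on $\mathbb R$. By symmetry, the same holds for the forward branches. ∎

## D Proof of Lemma 2

Choose the mechanisms as in Lemma 1, and group those that differ by constants. Then
$$\hat\mu_x(s)=\sum_jE_j(s)e^{isf_j(x)},$$
where no two $f_j$ differ by a constant. Each $E_j$ is a sum as in Lemma 3, with $m=0$. Write $E(s)=(E_j(s))_j$, and let $\|\cdot\|$ be the maximum norm. For a coefficient vector $\mathbf e$, put
$$h_{s,\mathbf e}=p_X\sum_je_je^{isf_j},\qquad h_s=h_{s,E(s)}.$$
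Then $\phi(t,s)=Ee^{itX+isY}=\hat r(s)\hat h_s(t)$. By Lemma 1, $p_X$ is supersmooth of order greater than one. In particular, $p_X,p_X'\in L^2$ and $p_X>0$ almost everywhere.

**Step 1: spectra in the forward model.** If $|s_n|\to\infty$ and $\mathbf e_n\to\mathbf e$, then, weakly,
$$\Big(t\mapsto-\frac t{s_n}\Big)_*\frac{|\hat h_{s_n,\mathbf e_n}(t)|^2dt}{2\pi}\ \longrightarrow\ \sum_j|e_j|^2\,(f_j')_*(p_X^2\,dx),\tag{7}$$
where the star denotes the image measure. This is the usual semiclassical limit of oscillating functions [10]. To verify it, write $h=h_{s_n,\mathbf e_n}$. The Fourier transform of the left side at $\xi$ is $\int h(x+\xi/s_n)\overline{h(x)}\,dx$, and
$$h(x+\xi/s_n)=p_X(x)\sum_je_je^{i\xi f_j'(x)}e^{is_nf_j(x)}+o(1)\quad\text{in }L^2.$$
A nonconstant analytic function $f_j-f_k$ maps finite absolutely continuous measures to absolutely continuous measures. So the cross terms tend to zero by the Riemann–Lebesgue lemma, and Lévy's continuity theorem gives (7).

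Next, for $s\ne0$ the functions $e^{isf_j}$ are linearly independent. Otherwise, take a shortest relation with algebraic functions as coefficients, divide by its first term, and differentiate. The resulting relation is shorter, hence trivial, and so some $e^{is(f_j-f_k)}$ with $j\ne k$ is algebraic. But it has an essential singularity at a pole of $f_j-f_k$ on the compact Riemann surface of that function.

We claim that $\|h_s\|_2\gtrsim\|E(s)\|$ uniformly in $s$. If not, take a sequence along which the ratio tends to zero and $E(s_n)/\|E(s_n)\|$ converges. A subsequence with $|s_n|\to\infty$ contradicts (7). A finite nonzero limit of $s_n$ contradicts linear independence. If $s_n\to0$, then $h_{s_n}\to p_X$, again a contradiction.

We also have $\|h_s\|_1\lesssim\|E(s)\|$ and $\|h_s'\|_2\lesssim(1+|s|)\|E(s)\|$. When $h_s\ne0$, let $\sigma_s$ be the probability density proportional to $|\hat h_s|^2$. Then
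$$\sup_t\sigma_s(t)\lesssim1,\qquad\int t^2\sigma_s(t)\,dt\lesssim1+s^2.\tag{8}$$

**Step 2: tilted spectra in the backward model.** Let $P_v$ be the probability law on the $(t,s)$-plane with density proportional to $|\phi(t,s)|^2e^{2vs}$. It exists because $|\phi|^2\le|\hat q(t)||\hat r(s)|$. Its conditional law of $t$ given $s$ is $\sigma_s$. So the density $D_v$ of $|t|$ is bounded uniformly in $v$, and a median $\tau(v)$ of $|t|$ satisfies $\tau(v)\ge\tau_0>0$.

The normalizing constant is at least $\|\phi\|_2^2$, since $|\phi(-t,-s)|=|\phi(t,s)|$. Therefore $P_v(|t|>T)\lesssim e^{(2v)^\lambda-T}$, and
$$\tau(v)\lesssim v^\lambda\qquad(v\ge1).\tag{9}$$

By Supplementary C, there are real $\beta_j,d_j$ and $v_0\ge1$ with
$$|G_j(y)-\beta_jy-d_j|\le v_0/|y|\quad(|y|\ge v_0),\qquad\beta:=\max_j|\beta_j|>0.\tag{10}$$
For $v\ge v_0$, let $\psi_v$ be the function $u\mapsto p_Y(u+iv)$, normalized in $L^2$. Let $J_v(t,\cdot)$ be the $L^2$ Fourier transform of
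$$u\mapsto e^{-\beta v|t|}\,\psi_v(u)\,\hat\nu_{u+iv}(t).$$
The Fourier transform of $u\mapsto F(t,u+iv)$ is $\phi(t,s)e^{vs}$. By (3), the density of $P_v$ is therefore
$$c_v|\hat q(t)|^2e^{2\beta v|t|}\,|J_v(t,s)|^2/2\pi\tag{11}$$
for a constant $c_v>0$. Plancherel's theorem gives, for $t>0$,
$$D_v(t)=c_v|\hat q(t)|^2e^{2\beta vt}W_v(t),\qquad W_v(t)=\int|\psi_v(u)|^2\big(e^{-\beta vt}\hat\nu^*_{u+iv}(t)\big)^2du.\tag{12}$$

By (10), $|m(u+iv)-\beta v|\le1$. Jensen's inequality and Lemma 3 then give $\int_0^T(e^{2t}W_v)^{-\gamma/2}dt\lesssim T$, and hence $\int_0^\infty(e^{3t}W_v)^{-\gamma/2}dt\lesssim1$. Uniformly in $v\ge v_0$ and $a\ge0$, we obtain
$$W_v(t)\le2e^{2t},\qquad\big|\{t>0:W_v(t)<e^{-3t-a}\}\big|\lesssim e^{-\gamma a/2}.\tag{13}$$

**Step 3: concentration of $|t|$.** We show that there are $v_n\to\infty$ and $\tau_n\to\infty$ such that
$$P_{v_n}(t\notin I_n)\le e^{-2n\tau_n},\qquad I_n=\{t:\big||t|-\tau_n\big|\le\tau_n/n\}.\tag{14}$$
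The median plays the role of the central index in the Wiman–Valiron method [4].

Fix $0<\eta\le1/3$ and $K>0$. We first find $L$ such that, for all $v\ge v_0+L$ and $\tau=\tau(v)$,
$$P_{v+L}\big(|t|\le(1-\eta)\tau\big)\le e^{-K\tau},\qquad P_{v-L}\big(|t|\ge(1+\eta)\tau\big)\le e^{-K\tau}.\tag{15}$$
Let $v'=v\pm L$ and $\mathcal B=\{t>0:\min(W_v,W_{v'})(t)<e^{-3t-M\tau}\}$. By (13) and $\tau\ge\tau_0$, we can choose $M$, independently of $v$ and $L$, with two properties. First, $\mathcal B$ has mass at most $e^{-K\tau}/4$ under both $D_v$ and $D_{v'}$. Second, outside $\mathcal B$,
$$|\log(W_{v'}/W_v)|\le\log2+5t+M\tau\le M|t-\tau|+2M\tau.$$

By (12), for some constant $\rho>0$,
$$D_{v'}(t)=\rho\,e^{\pm2\beta L(t-\tau)}\frac{W_{v'}(t)}{W_v(t)}D_v(t).$$
Take $\beta L\ge M$. On $\{\pm(t-\tau)\ge0\}\setminus\mathcal B$ we have $D_{v'}\ge\rho e^{-2M\tau}D_v$. This set has $D_v$-mass at least $1/4$, so $\rho\le4e^{2M\tau}$. On $\{\pm(t-\tau)\le-\eta\tau\}\setminus\mathcal B$ it follows that $D_{v'}\le4e^{(4M-\beta L\eta)\tau}D_v$. A sufficiently large $L$ gives (15).

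By (9), there are arbitrarily large $v$ for which $\tau_\pm=\tau(v\pm L)$ satisfy $\tau_+\le(1+\eta)\tau_-$. Otherwise the median would grow exponentially along an arithmetic progression. For such $v$, (15) gives
$$P_v\big((1-\eta)\tau_-<|t|<(1+\eta)\tau_+\big)\ge1-e^{-K\tau_-}-e^{-K\tau_+}.$$
For large $K$ the right side is positive, which forces $\tau_+\ge\tau_-/2$. Take $\eta=1/(3n)$, $K$ sufficiently large, such a $v=v_n\ge n$, and $\tau_n=\tau_-$. This gives the bound in (14). Since $D_v$ is uniformly bounded, $\tau_n/n$ is bounded below, and so $\tau_n\to\infty$.

**Step 4: avoiding small values of the $E_j$.** We claim that, uniformly over Borel sets $S$,
$$P_{v_n}(s\in S)\le e^{14\tau_n}|S|+o(1).\tag{16}$$
Take $n\ge2$, and write $v=v_n$ and $\tau=\tau_n$. Let $I'=\{t\in I_n:W_v(|t|)\ge e^{-7\tau}\}$. By (13), (14) and the bound on $D_v$, we have $P_v(t\notin I')=o(1)$. On $I'$, (12) shows that the density (11) is $\lesssim e^{7\tau}|J_v(t,s)|^2$.

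For $t\in I'$ and $y=u+iv$, (10) gives
$$e^{itG_j(y)}=e^{it(\beta_jy+d_j)}\big(1+O(e^{3\tau}/|y|)\big).$$
Also, $\int|\psi_v(u)|\,|u+iv|^{-1}du\lesssim1$ by the Cauchy–Schwarz inequality. Hence, for almost every $s$,
$$|J_v(t,s)|\lesssim\sum_{j:\beta_j\ne0}|\hat\psi_v(s+\beta_jt)|+e^{-\beta v\tau/2}|\hat\psi_v(s)|+e^{3\tau}.$$
Square this and integrate over $I'\times S$, applying Plancherel in $t$ for the first term and in $s$ for the second. The result is
$$P_v(t\in I',\,s\in S)\lesssim e^{7\tau}\big(|S|+\tau e^{-\beta v\tau}+\tau e^{6\tau}|S|\big).$$
Since $v_n,\tau_n\to\infty$, this proves (16).

Lemma 3 gives $\int|E_j(s)|^{-\gamma}(1+s^2)^{-1}ds<\infty$. So the set where $(1+s^2)\min_j|E_j(s)|^\gamma<e^{-15\tau_n}$ has measure $O(e^{-15\tau_n})$. By (16), its $P_{v_n}$-probability tends to zero. By (14) and Markov's inequality, so does the probability that $\sigma_s(I_n^c)>e^{-n\tau_n}$. For large $n$ we can therefore choose $s_n$ with
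$$\sigma_{s_n}(I_n^c)\le e^{-n\tau_n},\qquad\min_j|E_j(s_n)|^\gamma\ge\frac{e^{-15\tau_n}}{1+s_n^2}.\tag{17}$$

**Step 5: all slopes have the same modulus.** By (8) and (17), $\tau_n\lesssim1+|s_n|$. Hence $|s_n|\to\infty$. Pass to a subsequence along which $\tau_n/|s_n|\to\alpha\in[0,\infty)$ and $E(s_n)/\|E(s_n)\|\to\mathbf e$.

If $\alpha=0$, the limit in (7) is concentrated at zero, so $e_j=0$ for every nonconstant $f_j$. At most one $f_j$ is constant. Thus $\sigma_{s_n}$ converges in $L^1$ to the density proportional to $|\hat p_X|^2$. This contradicts (17), because $\tau_n\to\infty$. So $\alpha>0$.

Let $\mathcal J=\{j:|f_j'|\not\equiv\alpha\}$, and suppose that it is nonempty. Write $h_{s_n}=h_n^0+h_n^1$, where $h_n^1$ contains the terms indexed by $\mathcal J$. Put $\rho_n=\max_{j\in\mathcal J}|E_j(s_n)|$. By (17), $\rho_n\ge e^{-O(|s_n|)}$.

Fix $\delta>0$, and let $U_n=\{t:\big||t/s_n|-\alpha\big|>\delta\}$. For large $n$, $U_n$ is disjoint from $I_n$. Each term of $h_n^0$ is a bounded multiple of $p_X(x)e^{\pm i\alpha s_nx}$. Consequently,
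$$\int_{U_n}|\hat h_n^1|^2\lesssim e^{-n\tau_n}+\int_{|t|>\delta|s_n|}|\hat p_X|^2.$$
Both terms decay faster than every exponential in $|s_n|$, so they are $o(\rho_n^2)$.

Apply (7) to $h_n^1/\rho_n$ along a further subsequence. The limit is a nonzero measure, and the last estimate shows that it is concentrated on $\{\pm\alpha\}$. However, for $j\in\mathcal J$ the set $\{x:f_j'(x)^2=\alpha^2\}$ is discrete, so the right side of (7) gives no mass to $\{\pm\alpha\}$. This contradiction shows that $\mathcal J$ is empty. Every forward mechanism is thus affine with slope $\pm\alpha$. The backward assertion follows by symmetry.

**Step 6: the marginal densities have no complex zeros.** We can now write
$$p(y\mid x)=r_+(y-\alpha x)+r_-(y+\alpha x),$$
where $r_\pm$ are nonnegative finite combinations of translates of $r$, and $\hat r_+(0)+\hat r_-(0)=1$.

Suppose that $p_Y(\zeta)=0$ for some $\zeta\in\mathbb C$. By Lemma 4(c), $F(\cdot,\zeta)=0$. Since $p_X>0$ almost everywhere, uniqueness of the Fourier transform gives, for all real $u$,
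$$0=r_+(\zeta-u)+r_-(\zeta+u)=\frac1{2\pi}\int\big[\hat r_+(s)e^{-is\zeta}+\hat r_-(-s)e^{is\zeta}\big]e^{isu}\,ds.$$
The bracket is continuous and integrable, so it vanishes identically. But it equals one at $s=0$.

Thus $p_Y$ is an entire function of finite order without zeros. By Hadamard's theorem, it is the exponential of a polynomial, which can be taken real because $p_Y>0$ on $\mathbb R$. The same argument applies to $p_X$. ∎
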